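# Robust time-reversible integrators of arbitrary order that conserve energy or the symplectic form on tree tensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two implicit, time-reversible integrators are constructed for dynamical low-rank approximation by complex tree tensor networks of fixed ranks, which include Tucker tensors and matrix product states. For Hamiltonian systems the first conserves the energy exactly, and a normalized version also conserves the norm if the Hamiltonian is phase invariant. The second is symplectic. The error analysis assumes that, in a fixed neighbourhood of the solution, the vector field has bounded derivatives and a normal component of size at most $\varepsilon$. With $s$ stages, a small stepsize $h$, a small initial error $\delta$ and a small regularization parameter $\vartheta\ge\varepsilon+h^{s+1}$, both integrators have error $O(\delta+\vartheta)$, and a fixed-point iteration solves their equations. The constants and the stepsize restriction depend on the tree and the ranks, but not on singular values or mode sizes.

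**Keywords:** dynamical low-rank approximation · tree tensor network · energy conservation · symplectic integrator · robust error bound

## 1 Introduction

In [3], Ceruti, Kusch and Lubich introduced a rank-adaptive integrator whose error bound is robust, that is, independent of small singular values. For Schrödinger equations and for Hamiltonian systems in complex variables, its Galerkin step conserves the energy. The subsequent truncation changes the energy by up to a multiple of the tolerance in every step, and it cannot be undone by a backward step. We show here that, at fixed ranks, exact conservation and reversibility are compatible with a robust error bound of any order, on tree tensor networks of any shape.

The projector-splitting integrator [16, 10, 5] conserves norm and energy for Schrödinger equations and has a symmetric version, but its robust error bounds [13, 5] are of first order. Zhang [20] gave twice differentiable examples for which the symmetric version is not robustly of second order. Robust matrix integrators of higher order are developed in [14, 12, 22, 21]. For tree tensor networks, the methods of Ceruti, Lubich and Sulz [4] and of Kusch and Sulz [15] have orders one and two and conserve the energy up to the truncation tolerance. We know of no published tensor network integrator that combines a robust bound of order above one with reversibility and with either exact energy conservation or symplecticity.

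In Section 2 we study a nonlinear map that merges two matrix factors. In Section 3 we apply this map along all edges of a tree, formulate two integrators (E) and (S), and prove the robust error bound. The main step is an induction over the edges. It produces a comparison curve whose derivatives are bounded independently of all singular values.

In Section 4 we prove the following properties, with no error term:

- Both integrators are time-reversible.
- For Hamiltonian systems, (E) conserves the energy.
- For phase-invariant Hamiltonians, such as those of linear and cubic Schrödinger equations, a normalized version of (E) conserves both norm and energy.
- For Hamiltonian systems, (S) is symplectic on the manifold of tree tensor networks. It conserves the norm whenever the differential equation does.

In view of the theorem of Ge and Marsden [8], energy conservation and symplecticity should not be expected from a single method.

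Several ingredients are known. Our variables are the node tensors of the inverse canonical form of Stoudenmire and White [18]. Applying a symplectic Runge–Kutta method in a linear space and passing to a quotient is the idea of collective integrators [17]. Method (E) is the collocation scheme of Cohen and Hairer [6] for a particular skew-symmetric operator. Small singular values are regularized in other ways in [2, 7].

We write $\|\cdot\|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product (antilinear in the first argument), and $\omega=\operatorname{Im}\langle\cdot,\cdot\rangle$. Derivatives are real-linear, and gradients refer to $\operatorname{Re}\langle\cdot,\cdot\rangle$. Constants $c,C$ and those in $O(\cdot)$ may depend on the tree, the ranks and the assumed bounds. They never depend on singular values, mode sizes, $h$, $\varepsilon$ or $\vartheta$. A function is called *regular* if it and each of its derivatives are bounded by such constants. The multipliers $B,\widetilde B,W$ below are measured in the spectral norm $\|\cdot\|_2$.

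## 2 Balanced factors of a low-rank matrix

### 2.1 The merging map and its symplectic adjoint

For $\vartheta\ge0$ define the odd function

$$
\varphi_\vartheta(x)=\int_{|\eta|\ge\vartheta^2}\frac{x}{x^2+\eta^2}\,d\nu(\eta),\qquad d\nu(\eta)=\frac{|\eta|^{1/2}}{\pi\sqrt2}\,d\eta. \tag{1}
$$

For $x\ge0$ we have $\varphi_0(x)=\sqrt x$ and $0\le\varphi_0(x)-\varphi_\vartheta(x)\le\vartheta/2$. We let $\varphi_\vartheta$ act on a matrix through its singular values. For a pair $z=(K,L)\in\mathbb C^{m\times r}\times\mathbb C^{r\times n}$ put

$$
\gamma_\vartheta(z)=\varphi_\vartheta(KL).
$$

This map is smooth for $\vartheta>0$. On pairs of full rank, $\gamma_0$ is also smooth, and $\gamma_\vartheta'\to\gamma_0'$ as $\vartheta\to0$.

We call $z$ *balanced* if $K^*K=LL^*$ and this matrix is invertible. With $S=(K^*K)^{1/2}$ there are then $U,V$ with orthonormal columns such that

$$
K=US,\qquad L=SV^*,\qquad \gamma_0(z)=USV^*=UL=KV^*. \tag{2}
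$$

Let $\lambda_\vartheta(z)$ be the symplectic adjoint of $\gamma_\vartheta'(z)$:

$$
\omega(\lambda_\vartheta(z)G,\,w)=\omega(G,\,\gamma_\vartheta'(z)w)\qquad\text{for all }G,w. \tag{3}
$$

The two operators have the same norm. For Hermitian $M$, the derivative of $\operatorname{tr}(M(K^*K-LL^*))$ in a direction $u$ is $2\omega(u,w_M)$ with $w_M=(\mathrm iKM,-\mathrm iML)$. Since $\gamma_\vartheta'(z)w_M=0$, we find that

$$
K^*K-LL^*\ \text{ has derivative zero in every direction }\lambda_\vartheta(z)G. \tag{4}
$$

**Lemma 1.** *The balanced pairs form a principal $U(r)$-bundle over the rank-$r$ matrices with projection $\gamma_0$, and on this bundle $\gamma_0$ pulls $\omega$ back to $\omega$. For balanced $z,\tilde z$, and for $G$ tangent to the rank-$r$ manifold at $\gamma_0(z)$,*

$$
\|\gamma_0(z)-\gamma_0(\tilde z)\|\le\sqrt2\,\|z-\tilde z\|,\qquad \gamma_0'(z)\lambda_0(z)G=G.
$$

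*Proof.* A factorization $Y=USV^*$ with $S$ positive definite can be chosen locally smoothly. It is unique up to $(U,S,V)\mapsto(Ug,g^*Sg,Vg)$ with unitary $g$. This gives the bundle. By (2), the one-forms $\operatorname{Im}\langle Y,dY\rangle$ and $\operatorname{Im}\langle z,dz\rangle$ both equal

$$
\operatorname{Im}\operatorname{tr}(S^2U^*dU)+\operatorname{Im}\operatorname{tr}(S^2\,dV^*\,V).
$$

Exterior differentiation gives the statement on $\omega$.

For $Z=\binom{K}{L^*}$, the off-diagonal blocks of $(2ZZ^*)^{1/2}$ are $\gamma_0(z)$ and its adjoint. The Lipschitz bound therefore follows from the Araki–Yamagami inequality [1],

$$
\|(ZZ^*)^{1/2}-(\widetilde Z\widetilde Z^*)^{1/2}\|\le\sqrt2\,\|Z-\widetilde Z\|.
$$

By (4), $\lambda_0G$ is tangent to the bundle. Hence $\omega(\gamma_0'\lambda_0G,\gamma_0'w)=\omega(\lambda_0G,w)=\omega(G,\gamma_0'w)$ for all tangent $w$. The vectors $\gamma_0'w$ fill the tangent space at $\gamma_0(z)$. This space is complex, so $\omega$ is nondegenerate on it, and the last identity follows. ∎

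### 2.2 Bounds that do not depend on singular values

We use the block matrices

$$
\widehat G=\begin{pmatrix}0&G\\G^*&0\end{pmatrix},\qquad \mathbf Z=\operatorname{diag}(K,L^*),\qquad \mathbf J=\widehat{I_r},\qquad \mathbf P=\widehat{KL}=\mathbf Z\mathbf J\mathbf Z^*,
$$

and the resolvent $\mathbf R=\mathbf R_\eta=(\mathbf P+\mathrm i\eta)^{-1}$. With integrals over $|\eta|\ge\vartheta^2$, definition (1) gives

$$
\widehat{\gamma_\vartheta(z)}=\int\mathbf R_\eta\mathbf P\mathbf R_{-\eta}\,d\nu,\qquad 
\bigl(\varphi_\vartheta'(KL)[G]\bigr)^{\wedge}=-\int\mathbf R\widehat G\mathbf R\,d\nu. \tag{5}
$$

The second formula shows that $\varphi_\vartheta'(KL)$ is self-adjoint for $\operatorname{Re}\langle\cdot,\cdot\rangle$. Thus

$$
\lambda_\vartheta(z)G=-\mathrm i\,(\Xi L^*,\,K^*\Xi),\qquad \Xi=\varphi_\vartheta'(KL)[\mathrm iG], \tag{6}
$$

which can be read off from the blocks of $\widehat\Xi\,\mathbf Z$. We also note that

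$$
G=aL+Kb\quad\Longrightarrow\quad \widehat G=\mathbf A\mathbf J\mathbf Z^*+\mathbf Z\mathbf J\mathbf A^*,\quad \mathbf A=\operatorname{diag}(a,b^*). \tag{7}
$$

Every variation of $KL$ has this form.

**Lemma 2.** *Let $z_0$ be balanced and bounded. Let $\dot X=BX+X\widetilde B$ with regular $B(t),\widetilde B(t)$ and $X(t_0)=\gamma_0(z_0)$. For $|t-t_0|\le c$ there is a regular curve $z=(K,L)$ of balanced pairs with*

$$
z(t_0)=z_0,\qquad \gamma_0(z)=X,\qquad \dot z=\lambda_0(z)\dot X.
$$

*The matrices $U(t),V(t)$ of (2) are regular as well.*

*Proof.* After a constant unitary transformation, $z_0=(U_0\Sigma,\Sigma V_0^*)$ with $\Sigma=\operatorname{diag}(\sigma_j)$. Consider pairs $(E_1\Sigma,\Sigma E_2^*)$ with $(E_1,E_2)$ within distance $c$ of $(U_0,V_0)$. Put

$$
\mathbf E=\operatorname{diag}(E_1,E_2),\quad \mathbf N=\mathbf E^*\mathbf E-I,\quad \mathbf D=\widehat{\Sigma^2},\quad \mathbf T=(\mathbf D+\mathrm i\eta)^{-1}.
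$$

Then $\mathbf P=\mathbf E\mathbf D\mathbf E^*$, $\|\mathbf T\mathbf D\|_2\le1$, and $\|\mathbf N\|_2\le\frac12$ for small $c$. The matrices

$$
\mathbf W_\eta=(I+\mathbf T\mathbf D\mathbf N)^{-1}\mathbf T,\qquad \widetilde{\mathbf W}_\eta=\mathbf T(I+\mathbf N\mathbf D\mathbf T)^{-1}
$$

are the inverses of $\mathbf D\mathbf E^*\mathbf E+\mathrm i\eta$ and $\mathbf E^*\mathbf E\mathbf D+\mathrm i\eta$. Therefore

$$
\mathbf R\mathbf E=\mathbf E\mathbf W,\quad \mathbf E^*\mathbf R=\widetilde{\mathbf W}\mathbf E^*,\quad \mathrm i\eta\mathbf R=I-\mathbf E\mathbf W\mathbf D\mathbf E^*,\quad \mathbf W\mathbf D=\mathbf D\widetilde{\mathbf W}.
$$

The columns of $\mathbf W$ and the rows of $\widetilde{\mathbf W}$ belonging to $\sigma_j$ are $O((\sigma_j^2+|\eta|)^{-1})$. The spectral norms of $\mathbf R,\mathbf W,\widetilde{\mathbf W}$ are $O(|\eta|^{-1})$. Moreover,

$$
\int_{\mathbb R}\frac{\sigma}{\sigma^2+|\eta|}\,\frac{d\nu}{|\eta|}=\sqrt2\qquad\text{for every }\sigma>0. \tag{8}
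$$

By (5), $\gamma_0(z)=E_1\Theta E_2^*$, where $\Theta$ is the upper right block of $\int\mathbf W_\eta\mathbf D\widetilde{\mathbf W}_{-\eta}\,d\nu$. Moving $\mathbf D$ to the left or to the right and using (8), we see that row $j$ and column $j$ of $\Theta$ are $O(\sigma_j)$. Hence $\gamma_0(z)=UL=KV^*$ with bounded matrices

$$
U=E_1\Theta\Sigma^{-1},\qquad V^*=\Sigma^{-1}\Theta E_2^*.
$$

For $G=aL+Kb$, (7) and (8) show that the integral for $\Xi$ converges absolutely at $\vartheta=0$. So (6) holds there, with

$$
\|\Xi\|\le C(\|a\|+\|b\|). \tag{9}
$$

All these estimates remain valid if $\mathbf E^*$ is replaced by an independent nearby matrix, and the expressions are then holomorphic. By Cauchy's estimates, $U$, $V$ and the operator $(a,b)\mapsto\Xi$ are regular functions of $(E_1,E_2)$ on a smaller ball.

Now take $a=BU$ and $b=V^*\widetilde B$, so that $G=B\gamma_0(z)+\gamma_0(z)\widetilde B$. The equation $\dot z=\lambda_0(z)G$ becomes

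$$
\dot E_1=-\mathrm i\,\Xi E_2,\qquad \dot E_2=\mathrm i\,\Xi^*E_1.
$$

Its right-hand side is regular, so it has a regular solution for $|t-t_0|\le c$. The solution stays balanced by (4). By Lemma 1, $\gamma_0(z)$ solves the initial value problem for $X$. ∎

**Lemma 3.** *Let $z_0=(K_0,L_0)$ be balanced, $X_0=\gamma_0(z_0)$, $G_0=aL_0+K_0b$ with bounded $a,b$, and $w_0=\lambda_0(z_0)G_0$. Let $\vartheta>0$ and $\kappa\ge1$. Suppose that $z,\tilde z,G,w$ lie within distance $\kappa\vartheta$ of $z_0,z_0,G_0,w_0$, respectively. Then, with constants that also depend on $\kappa$,*

$$
\|\gamma_\vartheta(z)-X_0\|+\|\lambda_\vartheta(z)G-w_0\|+\|\gamma_\vartheta'(z)w-G_0\|\le C\vartheta, \tag{10}
$$

$$
\|\gamma_\vartheta'(z)\|\le C,\qquad 
\|(\lambda_\vartheta(z)-\lambda_\vartheta(\tilde z))G\|+\|(\gamma_\vartheta'(z)-\gamma_\vartheta'(\tilde z))w\|\le C\|z-\tilde z\|. \tag{11}
$$

*Proof.* (a) *Resolvent bounds.* Let $\sigma_j$ be the singular values of $X_0$, and put

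$$
\beta(\eta)=\frac{\vartheta}{|\eta|^{1/2}}+\sum_{j=1}^r\frac{\sigma_j|\eta|^{1/2}}{\sigma_j^2+|\eta|}.
$$

This function is bounded for $|\eta|\ge\vartheta^2$. We claim that for these $\eta$,

$$
\|\mathbf R\|_2\le|\eta|^{-1},\qquad \|\mathbf R\mathbf Z\|_2+\|\mathbf Z^*\mathbf R\|_2\le C\beta|\eta|^{-1/2},\qquad \|\mathbf Z^*\mathbf R\mathbf Z\|_2\le C. \tag{12}
$$

The first bound holds because $\mathbf P$ is Hermitian. At $z_0$ the others follow from the singular value decomposition, for all $\eta\ne0$ and without the first term of $\beta$.

Put $\mathbf Q=(\mathbf Z_0,\ |\eta|^{1/2}I)$ and $\mathbf M=\mathbf Q^*(\mathbf P_0+\mathrm i\eta)^{-1}\mathbf Q$, so that $\|\mathbf M\|_2\le2$. If $\zeta=\kappa\vartheta|\eta|^{-1/2}\le\frac1{12}$, then $\mathbf P-\mathbf P_0=\mathbf Q\mathbf C\mathbf Q^*$ with $\|\mathbf C\|_2\le3\zeta$. Thus

$$
\mathbf Q^*\mathbf R\mathbf Q=(I+\mathbf M\mathbf C)^{-1}\mathbf M=\mathbf M+O(\zeta).
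$$

This gives (12) for $|\eta|\ge\eta_1=(12\kappa\vartheta)^2$. For the remaining $\eta$ we use $\mathbf R_\eta=\mathbf R_{\eta_1}+\mathrm i(\eta_1-\eta)\mathbf R_\eta\mathbf R_{\eta_1}$, together with $\eta_1/|\eta|\le(12\kappa)^2$ and $\beta\ge(12\kappa)^{-1}$.

Say that a product has type $(k,l)$ if it contains $k$ resolvents and $l$ factors $\mathbf Z$ or $\mathbf Z^*$ attached to them as in (12), its other factors being bounded. Such a product is $O(|\eta|^{l/2-k})$. If $l$ is odd, some resolvent carries exactly one factor, and we gain the weight $\beta$. By (8), the integrals over $|\eta|\ge\vartheta^2$ are therefore

- $O(1)$ for the types $(2,1)$ and $(3,3)$;
- $O(1/\vartheta)$ for the types $(2,0)$ and $(3,2)$.

(b) *Proof of (11).* By (5) and (7), $\gamma_\vartheta'$ has type $(2,1)$, and $\gamma_\vartheta''$ has the types $(2,0)$ and $(3,2)$. Hence $\|\gamma_\vartheta'\|\le C$ and $\|\gamma_\vartheta''\|\le C/\vartheta$ on the ball.

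It remains to bound the $z$-derivatives of $\lambda_\vartheta(z)G$ and $\gamma_\vartheta'(z)w$ at a given point $z=(K,L)$ of the ball. By the bound on $\gamma_\vartheta''$, we may change $G$ and $w$ by $O(\vartheta)$ for this purpose.

Replace $G$ by $aL+Kb$. With this matrix held fixed, the derivative of $\mathbf R\,\widehat{\mathrm iG}\,\mathbf R\mathbf Z$ has the types $(2,1)$ and $(3,3)$. This settles $\lambda_\vartheta(z)G$.

By (2), (6) and (9), $w_0=(B_1K_0,L_0B_2)$ with the bounded matrices $B_1=-\mathrm i\Xi VU^*$ and $B_2=-\mathrm iVU^*\Xi$, evaluated at $z_0$. Replace $w$ by $(B_1K,LB_2)$. Since $\gamma_\vartheta''$ is symmetric, we can differentiate $\gamma_\vartheta'(z)u$ in the direction $w$, for a fixed unit vector $u$. With $\mathbf B=\operatorname{diag}(B_1,B_2^*)$, we have

$$
\partial_w\mathbf R=-\mathbf R(\mathbf B\mathbf P+\mathbf P\mathbf B^*)\mathbf R,\qquad 
\partial_w(\mathbf R\mathbf Z)=(\mathrm i\eta\mathbf R\mathbf B-\mathbf R\mathbf P\mathbf B^*)\,\mathbf R\mathbf Z. \tag{13}
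$$

As $\|\mathbf R\mathbf P\|_2\le1$, these derivatives obey the same bounds as $\mathbf R$ and $\mathbf R\mathbf Z$. The same holds for $\mathbf Z^*\mathbf R_\eta=(\mathbf R_{-\eta}\mathbf Z)^*$. The differentiated integrand thus retains the bound of type $(2,1)$.

(c) *Proof of (10).* By (11) it suffices to take $z=z_0$, $G=G_0$, $w=w_0$. The first term is then at most $\sqrt r\,\vartheta/2$. The other two vanish for $\vartheta=0$, by the definition of $w_0$ and by Lemma 1. They are therefore given by integrals over $|\eta|<\vartheta^2$. The integrands are of type $(2,2)$ and equal to $\partial_w\mathbf R$ of (13), respectively. Both are $O(|\eta|^{-1})$, so both integrals are $O(\vartheta)$. ∎

## 3 Two robust tree tensor network integrators

Fix a tree with a mode size $n_v\ge1$ at each vertex $v$ and a rank $r_e$ on each edge $e$. We approximate the solution $A(t)\in\bigotimes_v\mathbb C^{n_v}$ of

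$$
\dot A(t)=F(t,A(t)),\qquad A(0)=A_0. \tag{14}
$$

Removing $e$ divides the indices into two groups and defines a matricization $\operatorname{Mat}_e$. Let

$$
\mathcal M=\{Y:\operatorname{rank}\operatorname{Mat}_eY=r_e\text{ for all }e\}.
$$

We assume that $\mathcal M$ is nonempty. It is then a complex manifold, and its closure $\overline{\mathcal M}$ consists of the tensors with ranks at most $r_e$; see [9, 19]. Stars give Tucker tensors, and paths give matrix product states.

We also assume, for each edge $e$ and each of its endpoints $v$, that

$$
r_e<n_v\prod_{e'\ni v,\ e'\ne e}r_{e'}. \tag{15}
$$

The non-strict inequality is automatic. In the case of equality the rank bound at $e$ is redundant, and the endpoints of $e$ can be fused without changing $\overline{\mathcal M}$.

### 3.1 Balanced networks

Orient the edges and number them $e_1,\dots,e_q$. Cutting $e_1,\dots,e_j$ leaves $j+1$ components. Let $\mathcal N_j$ be the linear space of tuples with one tensor for each component. Such a tensor carries the indices of its vertices and a bond index of size $r_e$ for each adjacent cut edge. Thus $\mathcal N_0$ is the full tensor space, and $\mathcal N=\mathcal N_q$ consists of the tuples $z=(z_v)$ of node tensors.

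At a cut edge, we write the two adjacent tensors as matrices $K$ and $L$, with the bond as the column index of $K$ and the row index of $L$. The map $\Gamma_\vartheta^j:\mathcal N_j\to\mathcal N_{j-1}$ replaces the pair at $e_j$ by $\gamma_\vartheta(K,L)$ and leaves the other tensors unchanged. Put

$$
\Gamma_\vartheta=\Gamma_\vartheta^1\circ\dots\circ\Gamma_\vartheta^q .
$$

Let $\Lambda_\vartheta(z)$ be the symplectic adjoint of $\Gamma_\vartheta'(z)$, defined as in (3). It is the product of the single-edge adjoints in reverse order.

A *gauge transformation* replaces $(K,L)$ by $(Kg,g^*L)$ at each edge, with unitary matrices $g$. Merging commutes with unitary maps on the other indices, so $\Gamma_\vartheta$ is gauge invariant. The proof of (4) therefore applies to $\Lambda_\vartheta$ at every edge.

Let $\mathcal Z\subset\mathcal N$ be the set of tuples that are balanced at all edges.

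**Lemma 4.** *The set $\mathcal Z$ is a manifold, and $\Gamma_0:\mathcal Z\to\mathcal M$ is a surjective submersion that pulls $\omega$ back to $\omega$. Its fibres are the gauge orbits. For $z\in\mathcal Z$ and each $v$, the tensor $\Gamma_0(z)$ arises from $z_v$ by isometries acting on the bond indices.*

*Proof.* Let $\mathcal Z_j\subset\mathcal N_j$ consist of the tuples that are balanced at the cut edges and have rank $r_e$ at each uncut edge $e$. Then $\mathcal Z_0=\mathcal M$ and $\mathcal Z_q=\mathcal Z$.

By (2), merging a balanced pair applies an isometry to the bond index of either factor. This changes neither the Gram matrices nor the ranks at other edges. Hence $z\in\mathcal Z_j$ if and only if $z$ is balanced at $e_j$ and $\Gamma_0^j(z)\in\mathcal Z_{j-1}$. So $\mathcal Z_j$ is the pullback to $\mathcal Z_{j-1}$ of the bundle of Lemma 1. All assertions follow by induction on $j$. ∎

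### 3.2 Formulation of the algorithm

For $\vartheta>0$ define a vector field on $\mathcal N$ by

$$
f_\vartheta(t,z)=\Lambda_\vartheta(z)\,F(t,\Gamma_\vartheta(z)).
$$

Let $\tau_1,\dots,\tau_s$ be the Gauss nodes between $t_0$ and $t_1=t_0+h$, with weights $hb_i$ and Lagrange polynomials $\ell_i$. A step $z_0\mapsto z_1$, with $z_0\in\mathcal Z$, is defined as follows.

1. **Collocation polynomial.** To slopes $k=(k_1,\dots,k_s)\in\mathcal N^s$ associate
$$
z(t)=z_0+\sum_{i=1}^s k_i\int_{t_0}^t\ell_i(\tau)\,d\tau .
$$

2. **Stage map.** Define $\Psi_\vartheta(k)$ by one of the two formulas
$$
\begin{aligned}
&\textbf{(E)}\quad \Psi_\vartheta(k)_i=\Lambda_\vartheta(z(\tau_i))\,\Gamma_\vartheta'(z(\tau_i))\,\bar f_i,\qquad 
\bar f_i=\frac1{hb_i}\int_{t_0}^{t_1}\ell_i(t)f_\vartheta(t,z(t))\,dt,\\
&\textbf{(S)}\quad \Psi_\vartheta(k)_i=f_\vartheta(\tau_i,z(\tau_i)).
\end{aligned}
$$

3. **Iteration.** Solve $k=\Psi_\vartheta(k)$ by passing to the limit in
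$$
k^{(0)}=0,\qquad k^{(j)}=\Psi_{\vartheta_j}(k^{(j-1)}),\qquad \vartheta_j=\max(\vartheta,|h|^j).
$$

4. **Update.** Set $z_1=z(t_1)$.

For all $n\ge0$, the approximation to $A(t_n)$ is

$$
Y_n=\Gamma_\vartheta(z_n)\ \text{ for (E)},\qquad Y_n=\Gamma_0(z_n)\ \text{ for (S)}.
$$

Both steps commute with gauge transformations. We take the integrals and the limit to be exact.

No full tensor has to be formed. With $\psi(x^2)=\varphi_\vartheta(x)/x$, we have $\gamma_\vartheta(K,L)=K\,\psi(LL^*K^*K)\,L$. Thus $\Gamma_\vartheta(z)$ is the network of the $z_v$ with an $r_e\times r_e$ matrix, computed from Gram matrices, inserted on each edge. By the chain rule, $\Lambda_\vartheta(z)G$ requires only contractions of $G$ with this network with one tensor left out.

### 3.3 Robust error bound

The assumptions below are those of [13] and [3, Theorem 2] at fixed ranks, with more smoothness and with the size of the neighbourhood specified.

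**Theorem 1 (Robust error bound).** *Let (15) hold, and let $A(t)$ solve (14) on $[0,T]$. Assume the following on the set $\{(t,Y):0\le t\le T,\ \|Y-A(t)\|\le\rho\}$.*

1. *The function $F$ is smooth, its derivatives of order $j\ge0$ are bounded by $M_j$, and $\|A(t)\|\le M_0$.*
2. *For $Y\in\mathcal M$, the distance of $F(t,Y)$ from the tangent space $T_Y\mathcal M$ is at most $\varepsilon$.*

*Let $z_0\in\mathcal Z$ satisfy $\|\Gamma_0(z_0)-A_0\|\le\delta$. There are $c,C>0$ such that, if*

$$
\varepsilon+h^{s+1}\le\vartheta,\qquad \delta+\vartheta+h\le c,
$$

*then for (E) and for (S) the iteration converges in every step, $z_n\in\mathcal Z$, and*

$$
\|Y_n-A(t_n)\|\le C(\delta+\vartheta)\qquad\text{for }t_n=nh\le T.
$$

*The constants depend only on the tree, the ranks, $s$, $T$, $\rho$ and finitely many $M_j$.*

The choice $\vartheta=\varepsilon+h^{s+1}$ gives the error $O(\delta+\varepsilon+h^{s+1})$, so that every order is attained. An upper bound for $\varepsilon$ is needed to choose $\vartheta$. Unlike the matrix bound of [3], ours has constants that depend on the ranks, and we claim no exactness property.

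We prepare the proof with three lemmas, under the assumptions of the theorem. When an edge $e$ is fixed, we identify tensors with their matricizations. We write

$$
N_e(Y)G=(I-P)G(I-Q),
$$

where $P$ and $Q$ are the orthogonal projections onto the ranges of $Y$ and $Y^*$. The first lemma transfers assumption 2 to all lower ranks.

**Lemma 5.** *If $Y\in\overline{\mathcal M}$ and $\|Y-A(t)\|<\rho$, then $\|N_e(Y)F(t,Y)\|\le(r_e+1)\varepsilon$.*

*Proof.* For $Y\in\mathcal M$, the orthogonal projection $N_e(Y)$ annihilates $T_Y\mathcal M$, which gives the bound $\varepsilon$. By continuity this bound extends to the points of $\overline{\mathcal M}$ that have rank $r=r_e$ at $e$.

Let $Y$ have rank $k<r$ at $e$, and approximate it by a sequence in $\mathcal M$. For each member of the sequence and each endpoint $v$ of $e$, form the tensor product of $\mathbb C^{n_v}$ with the ranges belonging to the branches behind the other edges at $v$. Every tensor in the product of these two spaces has rank at most $r_{e'}$ at all edges $e'\ne e$. Along a subsequence the two spaces converge to spaces $E,E'$ with the same property. We have $Y\in E\otimes E'$, and both dimensions exceed $r$ by (15).

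Choose $r-k$ uniformly random orthonormal vectors $u_j\in E$ orthogonal to the column space of $Y$. Independently, choose $v_j\in E'$ in the same way for the row space. For $\alpha\ne0$, the tensor $Y+\alpha\sum_ju_j\otimes v_j$ lies in $\overline{\mathcal M}$ and has rank $r$ at $e$. Its projections $P',Q'$ do not depend on $\alpha$. Letting $\alpha\to0$ gives

$$
\|(I-P')F(t,Y)(I-Q')\|^2\le\varepsilon^2.
$$

In the order of Hermitian matrices,

$$
\mathbb E(I-P')\ \ge\ \frac{\dim E-r}{\dim E-k}\,(I-P)\ \ge\ \frac{I-P}{r+1},
$$

and likewise for $Q'$. Taking expectations in $\operatorname{tr}(F^*(I-P')F(I-Q'))\le\varepsilon^2$ proves the lemma. ∎

In the next two lemmas, $z_0\in\mathcal Z$ is the starting value of an arbitrary step, with $\|\Gamma_0(z_0)-A(t_0)\|\le\rho/8$. We denote by $A_*(t)$ the solution of the differential equation with $A_*(t_0)=\Gamma_0(z_0)$. The time $t$ lies between $t_0$ and $t_1$. Both lemmas hold equally for backward steps, with $|h|$ in place of $h$.

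**Lemma 6.** *For each edge $e$ there are regular $B(t),\widetilde B(t)$ such that, in the matricization at $e$,*

$$
\dot A_*=BA_*+A_*\widetilde B+O(\varepsilon). \tag{16}
$$

*Proof.* (a) *Truncation.* Let $d(Y)$ be the sum over all edges $e$ of the distance of $\operatorname{Mat}_eY$ from the matrices of rank at most $r_e$. Suppose that $Y'=W_1Y=YW_2$ in the matricization at $e$, with $\|W_1\|_2,\|W_2\|_2\le\beta$. For any edge $e'$, one side of $e$ is contained in one side of $e'$. So $\operatorname{Mat}_{e'}Y'$ arises from $\operatorname{Mat}_{e'}Y$ by a one-sided multiplication of norm at most $\beta$. Each term of $d$ therefore grows at most by the factor $\beta$.

In particular, SVD truncation at an edge preserves $\overline{\mathcal M}$. Truncating at all edges in turn shows that $\operatorname{dist}(Y,\mathcal M)\le d(Y)$.

(b) *A local decomposition.* Fix $e$ and $r=r_e$. Let $Y^\circ\in\mathcal M$ satisfy $\|Y^\circ-A(t^\circ)\|\le\rho/2$, with SVD $U_0\Sigma V_0^*$ and singular values $\sigma_1\ge\dots\ge\sigma_r>\sigma_{r+1}=0$. For $(t,U,V)$ within distance $c$ of $(t^\circ,U_0,V_0)$, put

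$$
Y=U\Sigma V^*,\qquad Y_j=\sum_{i\le j}\sigma_iu_iv_i^*,\qquad J=\{0\le j\le r:\sigma_{j+1}\le c\}.
$$

We take $c$ so small that $U,V$ have bounded pseudoinverses, and that $\|Y-Y^\circ\|$, $\|A(t)-A(t^\circ)\|$ and $\|Y-Y_j\|$ for $j\in J$ are at most $\rho/32$. We claim that there are regular functions $B,\widetilde B$ of $(t,U,V)$ with

$$
\|F(t,Y)-BY-Y\widetilde B\|\le\sum_{j\in J}\|N_e(Y_j)F(t,Y_j)\|. \tag{17}
$$

We omit $t$ and write $N_j=N_e(Y_j)$. The corresponding projections $P_j,Q_j$ are regular. We have

$$
F(Y)=N_rF(Y)+\sum_{j=1}^r(N_{j-1}-N_j)F(Y).
$$

In the $j$th term, write $F(Y)=\sigma_jD_j+F(Y_{j-1})$ if $j-1\in J$, and $F(Y)=\sigma_jD_j$ otherwise. In the first case $D_j$ is regular by the mean value formula, since $(Y-Y_{j-1})/\sigma_j$ is regular. In the second case it is regular because $\sigma_j>c$.

Each $N_{j-1}-N_j$ is an orthogonal projection dominated by $N_{j-1}$. So the terms containing $F(Y_{j-1})$, together with $N_rF(Y)$, are bounded by the right-hand side of (17). The remaining terms are

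$$
\sigma_j(P_j-P_{j-1})D_j(I-Q_{j-1})+\sigma_j(I-P_j)D_j(Q_j-Q_{j-1}).
$$

For $i\le j$, the vector $\sigma_ju_i$ is $\sigma_j/\sigma_i\le1$ times the $i$th column of $Y(V^+)^*$. Hence $\sigma_jP_j$ and $\sigma_jP_{j-1}$ equal $Y$ times regular matrices. In the same way, $\sigma_jQ_j$ and $\sigma_jQ_{j-1}$ equal regular matrices times $Y$. This proves (17).

(c) *Points off the manifold.* For every tensor $Y$ with $\|Y-A(t)\|\le\rho/4$,

$$
\|N_e(Y)F(t,Y)\|\le C(\varepsilon+d(Y)). \tag{18}
$$

This is trivial if $d(Y)\ge\rho/4$. Otherwise take $Y^\circ\in\mathcal M$ almost nearest to $Y$. Its SVD truncations lie in $\overline{\mathcal M}$. So (17) and Lemma 5 give $F(t,Y^\circ)=BY^\circ+Y^\circ\widetilde B+O(\varepsilon)$. Since $N_e(Y)$ annihilates $BY+Y\widetilde B$, we obtain (18).

(d) *The solution.* For each edge $e$, apply (b) at $(t_0,A_*(t_0))$. Solve $\dot U=BU$, $\dot V=\widetilde B^*V$ with initial value $(U_0,V_0)$, and put $X_e=U\Sigma V^*$. The solution is regular, and $\dot X_e=BX_e+X_e\widetilde B$.

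The tensors $(X_e)_j$ arise from $X_e$ by a bounded multiplication on either side. By (a), (17) and (18),

$$
\|\dot X_e-F(t,X_e)\|\le C(\varepsilon+d(X_e))\le C\Bigl(\varepsilon+\sum_{e'}\|X_e-X_{e'}\|\Bigr).
$$

The last step uses that $X_{e'}$ has rank $r_{e'}$ at $e'$. Gronwall's inequality for $\sum_e\|X_e-A_*\|$ gives $X_e-A_*=O(h\varepsilon)$, and (16) follows. ∎

**Lemma 7 (Comparison curve).** *There is a regular curve $z_*$ in $\mathcal N$, independent of $\vartheta$, with $z_*(t_0)=z_0$ and the following properties.*

1. *For all $z\in\mathcal Z$, we have $\|\Gamma_0(z)-A_*(t)\|\le C(\|z-z_*(t)\|+h\varepsilon)$.*
2. *For every positive $\vartheta\ge\varepsilon$ and every $\kappa\ge1$, the estimates (10) and (11) hold for $\Gamma_\vartheta$ and $\Lambda_\vartheta$, with $z_0,X_0,w_0,G_0$ replaced by $z_*(t),A_*(t),\dot z_*(t),\dot A_*(t)$.*

*Proof.* We construct regular curves $z^j$ in $\mathcal N_j$ with $z^j(t_0)=\Gamma_0^{j+1}\circ\dots\circ\Gamma_0^q(z_0)$. For each uncut edge, the tensor of $z^j$ containing that edge is to satisfy an equation of the form (16). By Lemma 6 we can start with $z^0=A_*$.

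Suppose that $z^{j-1}$ is given, and let $Y(t)$ be its tensor containing $e_j$. Dropping the remainder in (16) at $e_j$ defines a curve $X(t)$ with $X(t_0)=Y(t_0)$ and

$$
X-Y=O(h\varepsilon),\qquad \dot X-\dot Y=O(\varepsilon). \tag{19}
$$

Lemma 2 splits $X$ into a regular balanced pair $(K,L)$ with the prescribed initial value. We obtain $z^j$ from $z^{j-1}$ by replacing $Y$ with this pair.

Let $e$ be another uncut edge in $Y$, say on the side of $L$. The case of $K$ is symmetric. By (19), $X$ satisfies (16) at $e$ with the same coefficients as $Y$. Matricize at $e$ so that the indices on the side away from $e_j$ are the row indices. The relation $X=UL$ then takes the form $X=LW^*$, where $W=I\otimes\overline U$ is regular and has orthonormal columns. Differentiating $L=XW$ gives

$$
\dot L=BL+L\,(W^*\widetilde BW+W^*\dot W)+O(\varepsilon).
$$

This is again of the form (16), which completes the induction. We set $z_*=z^q$.

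The curve $z^j$ is balanced at $e_j$, and $\Gamma_0^j(z^j)=z^{j-1}+O(h\varepsilon)$. It need not be balanced at the earlier edges. For $z\in\mathcal Z$, the partially merged tuple in $\mathcal N_j$ is also balanced at $e_j$. Applying the Lipschitz bound of Lemma 1 for $j=q,\dots,1$ proves property 1.

At $e_j$ we have $\dot X=(BU)L+K(V^*\widetilde B)$, so Lemma 3 applies with $G_0=\dot X$ and $w_0=(\dot K,\dot L)$. By (19) and $\varepsilon\le\vartheta$, it gives (10) and (11) for $\Gamma_\vartheta^j$ with the centres $z^j,z^{j-1},\dot z^j,\dot z^{j-1}$.

These estimates pass to compositions. By (10), each intermediate point or vector lies within $O(\vartheta)$ of the corresponding $z^j$ or $\dot z^j$. The estimates for the next factor then apply with a larger $\kappa$. The product rule and (11) give the Lipschitz bounds. After $q$ steps we have property 2. ∎

*Proof of Theorem 1.* Consider a step as in Lemma 7. Put $k_i^*=\dot z_*(\tau_i)$, and use the maximum norm over the stages.

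(a) *The stage map.* Interpolation of $\dot z_*$, and Gauss quadrature of order $2s\ge s+1$, give

$$
\|z(t)-z_*(t)\|\le C(h^{s+1}+h\|k-k^*\|),\qquad 
\|z(t_1)-z_*(t_1)\|\le Ch\,(h^{s+1}+\|k-k^*\|). \tag{20}
$$

Let $\theta$ be one of the $\vartheta_j$, and define

$$
\mathcal K(\kappa\theta)=\{k:h\|k-k^*\|\le\kappa\theta\}.
$$

For $k$ in this set, $z(t)=z_*(t)+O(\theta)$. By Lemma 7,

$$
F(t,\Gamma_\theta(z(t)))=\dot A_*(t)+O(\theta),\qquad f_\theta(t,z(t))=\dot z_*(t)+O(\theta),
$$

and $f_\theta$ has a bounded Lipschitz constant in this tube around $z_*$.

The average in (E) reproduces the value at $\tau_i$ of every polynomial of degree at most $s$. Hence $\bar f_i=\dot z_*(\tau_i)+O(\theta)$. We can therefore apply Lemma 7 first with $w=\bar f_i$ and then with $G=\Gamma_\theta'(z(\tau_i))\bar f_i$. For both methods and all $k,\tilde k\in\mathcal K(\kappa\theta)$, we obtain

$$
\|\Psi_\theta(k)-k^*\|\le C_\kappa\theta,\qquad \|\Psi_\theta(k)-\Psi_\theta(\tilde k)\|\le C_\kappa h\,\|k-\tilde k\|. \tag{21}
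$$

The same estimates bound the derivative of $\Psi_\theta$ with respect to $z_0$ by $C_\kappa$.

(b) *The iteration.* We have $k^{(0)}\in\mathcal K(\kappa_0\vartheta_1)$ for a constant $\kappa_0$. Since $h\vartheta_j\le\vartheta_{j+1}$, (21) yields constants $\kappa_1,\dots,\kappa_s$ with $k^{(j)}\in\mathcal K(\kappa_j\vartheta_{j+1})$. From $j=s+1$ on, $\vartheta_j=\vartheta$.

Fix $\kappa=\kappa_s+1$ and require $C_\kappa h\le\frac12$. Then $\Psi_\vartheta$ maps $\mathcal K(\kappa\vartheta)$ into itself and is a contraction there. The iteration converges to its unique fixed point in this set, and

$$
\|k-k^*\|\le C\vartheta,\qquad \|z_1-z_*(t_1)\|\le Ch\vartheta. \tag{22}
$$

The first $s$ iterates depend continuously on $z_0$, so the same contraction argument applies to all starting values in a neighbourhood of $z_0$ in $\mathcal N$. By the implicit function theorem, the step map $\Phi:z_0\mapsto z_1$ is smooth there, with $\Phi'=I+O(h)$. In particular, it is locally injective.

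(c) *The result is balanced.* In both methods, $\dot z(\tau_i)$ lies in the range of $\Lambda_\vartheta(z(\tau_i))$. At any edge, $\frac d{dt}(K^*K-LL^*)$ is a polynomial of degree at most $2s-1$, and by (4) it vanishes at the Gauss nodes. Its integral is therefore zero, so $K^*K=LL^*$ at $z_1$.

Suppose that this matrix had a unit null vector $x$. Then the gauge transformations $g_\alpha=\exp(\mathrm i\alpha xx^*)$ at this edge would fix $z_1$, and so $\Phi(g_\alpha z_0)=z_1$. But $g_\alpha z_0\ne z_0$ for small $\alpha\ne0$, contradicting local injectivity. Hence $z_1\in\mathcal Z$.

(d) *Error accumulation.* By (22) and Lemma 7, $\|\Gamma_0(z_1)-A_*(t_1)\|\le Ch\vartheta$. Thus

$$
\|\Gamma_0(z_{n+1})-A(t_{n+1})\|\le e^{M_1h}\|\Gamma_0(z_n)-A(t_n)\|+Ch\vartheta .
$$

By induction these errors are $O(\delta+\vartheta)$. For small $c$ they stay below $\rho/8$, as Lemma 7 requires. Finally, property 2 of that lemma at $t=t_n$ gives $\Gamma_\vartheta(z_n)-\Gamma_0(z_n)=O(\vartheta)$, which covers (E). ∎

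## 4 Structure preservation without a tolerance term

### 4.1 Time reversibility

**Theorem 2.** *Under the conditions of Theorem 1, a step of (E) or (S) from $(t_{n+1},z_{n+1})$ with stepsize $-h$ returns $z_n$.*

*Proof.* Take $n=0$. The nodes and the averages $\bar f_i$ do not depend on the orientation of the interval. So the polynomial $z(t)$ of the forward step also solves the stage equations of the backward step. We must check that the iteration selects this solution.

Let $z_{**}$ be the comparison curve of the backward step. By Lemma 7, both $z_*$ and $z_{**}$ satisfy $\dot z=f_\vartheta(t,z)$ up to $O(\vartheta)$. By (22) they differ by $O(h\vartheta)$ at $t_1$. Since $f_\vartheta$ has a bounded Lipschitz constant within distance $\vartheta$ of $z_*$, Gronwall's inequality gives $z_{**}-z_*=O(h\vartheta)$ and $\dot z_{**}-\dot z_*=O(\vartheta)$.

The forward slopes therefore lie in the set $\mathcal K(\kappa\vartheta)$ of the backward step, where the fixed point is unique. ∎

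### 4.2 Hamiltonian systems

Let $F(Y)=-\mathrm i\nabla H(Y)$ with a smooth real function $H$. As in [3, Section 3.5], every canonical system in tensors $(Q,P)$ has this form in the variable $Y=Q+\mathrm iP$. We have $H'(Y)G=\omega(F(Y),G)$, and by the definition of $\Lambda_\vartheta$,

$$
(H\circ\Gamma_\vartheta)'(z)\,w=\omega(f_\vartheta(z),w). \tag{23}
$$

**Theorem 3 (Energy conservation).** *For any $h$ and $\vartheta>0$, every solution of the stage equations of (E) satisfies $H(Y_1)=H(Y_0)$.*

*Proof.* By (23) and $\dot z=\sum_i\ell_ik_i$,

$$
H(Y_1)-H(Y_0)=\int_{t_0}^{t_1}\omega(f_\vartheta(z),\dot z)\,dt=h\sum_ib_i\,\omega(\bar f_i,k_i).
$$

Each term vanishes, because

$$
\omega(k_i,\bar f_i)=\omega(\Lambda_\vartheta\Gamma_\vartheta'\bar f_i,\bar f_i)=\omega(\Gamma_\vartheta'\bar f_i,\Gamma_\vartheta'\bar f_i)=0. \qquad∎
$$

The conserved value is the energy of $Y_0=\Gamma_\vartheta(z_0)$, which lies within $O(\vartheta)$ of the given tensor $\Gamma_0(z_0)$. This perturbation occurs only once, at the initial time.

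### 4.3 Schrödinger equations

Suppose in addition that $H(e^{\mathrm i\alpha}Y)=H(Y)$ for all real $\alpha$, and that $\|A_0\|=1$. Then $\|A(t)\|=1$. The linear Schrödinger equation is the case $H(Y)=\frac12\langle Y,\mathcal HY\rangle$ with self-adjoint $\mathcal H$.

The *normalized version* of (E) applies (E) to $H^\circ(Y)=H(Y/\|Y\|)$ and computes the phase separately. With $\mu(Y)=\operatorname{Re}\langle Y,\nabla H(Y)\rangle$ and $\alpha_0=0$, it sets

$$
X(t)=\frac{\Gamma_\vartheta(z(t))}{\|\Gamma_\vartheta(z(t))\|},\qquad 
\alpha_{n+1}=\alpha_n+\int_{t_n}^{t_{n+1}}\mu(X(t))\,dt,\qquad Y_n=e^{-\mathrm i\alpha_n}X(t_n).
$$

**Theorem 4 (Norm and energy conservation).** *Let $H$ be phase invariant and $\|A_0\|=1$. Assume the conditions of Theorem 1, with $2\varepsilon+h^{s+1}\le\vartheta$ and a possibly smaller $c$. Then the normalized version of (E) is well defined and time-reversible, and for $t_n\le T$,*

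$$
\|Y_n\|=1,\qquad H(Y_n)=H(Y_0),\qquad \|Y_n-A(t_n)\|\le C(\delta+\vartheta).
$$

*Proof.* With $X=Y/\|Y\|$ we have

$$
\nabla H^\circ(Y)=\bigl(\nabla H(X)-\mu(X)X\bigr)/\|Y\|.
$$

Hence $A^\circ(t)=e^{\mathrm i\alpha(t)}A(t)$, where $\dot\alpha=\mu(A)$ and $\alpha(0)=0$, solves the Hamiltonian system of $H^\circ$.

The manifold $\mathcal M$ is invariant under nonzero complex scalings. For $Y\in\mathcal M$ this gives $X\in T_Y\mathcal M=T_X\mathcal M$. By phase invariance, the assumptions of Theorem 1 therefore hold for $H^\circ$ along $A^\circ$, with radius $\min(\rho,1)/2$ and with $2\varepsilon$ in place of $\varepsilon$.

Theorem 1, (20) and Lemma 7 give $X(t)=A^\circ(t)+O(\delta+\vartheta)$ throughout every step. Thus $\alpha_n=\alpha(t_n)+O(\delta+\vartheta)$, and the error bound follows. The norm is $1$ by construction, and $H(Y_n)=H^\circ(\Gamma_\vartheta(z_n))$ is constant by Theorem 3. By the proof of Theorem 2, the backward step uses the same polynomial $z(t)$, so it restores both $z_n$ and $\alpha_n$. ∎

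### 4.4 Symplecticity and quadratic invariants

By Lemma 4 and gauge equivariance, a step of (S) defines a smooth map $\phi:Y_0\mapsto Y_1$ on $\mathcal M$, near every point of the numerical solution in Theorem 1.

**Theorem 5.** *Under the conditions of Theorem 1, method (S) has the following properties.*

1. *If $F=-\mathrm i\nabla H$, then $\phi$ preserves the symplectic form $\omega$ of $\mathcal M$.*
2. *Let $\mathcal O=\sum_v\mathcal O_v$, where $\mathcal O_v$ is Hermitian and acts on the index of the vertex $v$. If $\operatorname{Re}\langle F(t,Y),\mathcal OY\rangle=0$ for all $t,Y$, then $\langle Y_n,\mathcal OY_n\rangle$ is constant. For $\mathcal O=I$ this is conservation of the norm.*

*Proof.* By (23), $f_\vartheta$ is a Hamiltonian vector field on the linear space $(\mathcal N,\omega)$. Method (S) is Gauss collocation for this field. Gauss methods preserve a constant symplectic form for Hamiltonian fields, and they conserve the quadratic invariants of any field [11, Sections VI.4 and IV.2].

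Thus $\Phi^*\omega=\omega$. On $\mathcal Z$ we have $\phi\circ\Gamma_0=\Gamma_0\circ\Phi$, and Lemma 4 gives

$$
\Gamma_0^*\phi^*\omega=\Phi^*\Gamma_0^*\omega=\Phi^*\omega=\omega=\Gamma_0^*\omega .
$$

Since $\Gamma_0$ is a submersion, $\phi^*\omega=\omega$.

For the second part, put $\mathcal Oz=(\mathcal O_vz_v)_v$ and $\mathcal I(z)=\langle z,\mathcal Oz\rangle$. Unitary equivariance of the merging maps gives $\Gamma_\vartheta'(z)[\mathrm i\mathcal Oz]=\mathrm i\mathcal O\,\Gamma_\vartheta(z)$. With $Y=\Gamma_\vartheta(z)$, it follows that

$$
\mathcal I'(z)f_\vartheta=2\omega(f_\vartheta,\mathrm i\mathcal Oz)=2\omega(F(t,Y),\mathrm i\mathcal OY)=2\operatorname{Re}\langle F(t,Y),\mathcal OY\rangle=0 .
$$

So $\mathcal I$ is a quadratic invariant of $f_\vartheta$, and (S) conserves it. By the last assertion of Lemma 4, $\mathcal I(z)=\langle\Gamma_0(z),\mathcal O\,\Gamma_0(z)\rangle$ on $\mathcal Z$. ∎
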